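# Randomization Accelerates Newton-Type Methods for Quasar-Monotone Nonlinear Equations under Gaussian-Averaged Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Jordan [Math. Program. 209, 609–650 (2025)] solved smooth problems under the Minty condition with $O(\epsilon^{-1})$ evaluations of the mapping and its Jacobian, and with $O(\epsilon^{-2/3})$ evaluations when second derivatives are also available. We show that, for quasar-monotone equations, randomization can take the place of second derivatives. We assume exact arithmetic and that the second derivative is locally bounded and Lipschitz continuous in a norm averaged over Gaussian directions. A randomized method using only values and Jacobians then finds an $\epsilon$-approximate solution with $\widetilde O(\epsilon^{-2/3})$ evaluations, independently of the dimension. In high dimension this is optimal up to logarithms, even among randomized methods using derivatives of all orders, whereas every deterministic method using values and Jacobians needs $\widetilde\Omega(\epsilon^{-1})$ evaluations, even for quadratic mappings. The near-optimal method has no polynomial bound on its arithmetic cost. A second variant has polynomial arithmetic cost and needs $\widetilde O(\epsilon^{-6/7}\log^4(2n))$ evaluations in dimension $n$. The main tool is a dimension-free theorem on recovering a symmetric bilinear mapping from random slices.

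**Keywords** Quasar-monotone nonlinear equations, Newton-type method, Randomization, Evaluation complexity, Lower bound

## 1 Introduction

We study the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is twice continuously differentiable, with Jacobian $J$ and nonempty solution set $\Omega$. The mapping is taken to be quasar-monotone: every $x^*\in\Omega$ satisfies
$$F(x)^\top(x-x^*)\ge0,\qquad\forall x\in\mathbb R^n.\tag{1.2}$$
The weaker Minty condition asks for (1.2) at a single solution. A point $x$ with $\|F(x)\|\le\epsilon$ is an $\epsilon$-approximate solution.

By a *Newton-type method* we mean any method that accesses $F$ only through *evaluations* $x\mapsto(F(x),J(x))$. The returned point counts as an evaluation, and arithmetic is exact.

Solodov and Svaiter [16] globalized Newton's method by means of separating hyperplanes. Yin et al. [20] added inertia and proved an $O(\epsilon^{-4})$ bound. Xue [19] combined momentum with a new line search for quasar-monotone equations and stated an $O(\epsilon^{-2})$ bound, although its constant depends on $\epsilon$ through the step-size estimate. Under the Minty condition, the extragradient method needs $O(\epsilon^{-2})$ values [6]. If the derivative of order $p-1$ is Lipschitz continuous and is evaluated, $O(\epsilon^{-2/p})$ evaluations suffice, provided that nonmonotone polynomial subproblems can be solved [11, 18]. Thus $O(\epsilon^{-1})$ is, to our knowledge, the best dimension-free bound for Newton-type methods; see [1] for inexact Jacobians. The ellipsoid method of [2] depends logarithmically on $1/\epsilon$, but polynomially on $n$.

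There have been several attempts to obtain higher-order behavior from lower-order information. Schnabel and Frank [15] interpolate a second-order term, and Kabgani [7] reconstructs derivative tensors from lower-order data. For convex minimization, Nesterov [14] attains a third-order rate with Hessians only. For monotone equations, Antonakopoulos and Wright [3] and Tyurin et al. [17] do the same with Jacobians only. These last three results are deterministic and rely on convexity or monotonicity.

This leaves open the question behind [19]: can Newton-type methods be accelerated under quasar-monotonicity alone, and by what mechanism? We answer it under the following smoothness condition.

For a bilinear mapping $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, let $B[s]$ be the matrix of $y\mapsto B(s,y)$. Vector norms are Euclidean, matrix norms are spectral, and $\mathbb B(x,r)$ is the closed ball. Put
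$$\|B\|:=\max_{\|s\|\le1}\|B[s]\|,\qquad\|B\|_{\rm g}:=\sqrt{\pi/2}\;\mathbb E\|B[\xi]\|,\quad\xi\sim N(0,I_n).$$
Since $\mathbb E|w^\top\xi|=\sqrt{2/\pi}\,\|w\|$, we have $\|B\|\le\|B\|_{\rm g}\le\sqrt{\pi n/2}\,\|B\|$.

**Assumption 1.1** A point $x_0$ and constants $M,R>0$ are given such that $\operatorname{dist}(x_0,\Omega)\le R$ and
$$\|F''(x_0)\|_{\rm g}\le M,\qquad\|F''(x)-F''(y)\|_{\rm g}\le\frac MR\|x-y\|,\quad\forall x,y\in\mathbb B(x_0,2R).$$

In general, $M$ can exceed its spectral-norm counterpart by a factor of order $\sqrt n$. For componentwise nonlinearities, the loss against the usual estimates is only logarithmic. Let $F(x)=Ax+c+U^\top\varphi(Vx)$, where $V$ has $p$ rows of norm at most $\bar v$, and $\varphi$ acts componentwise with $|\varphi_i''|\le c_2$ and $|\varphi_i'''|\le c_3$ on the relevant range. Then
$$F''(x)[\xi]=U^\top\operatorname{diag}\big(\varphi''(Vx)\circ V\xi\big)V,\qquad\mathbb E\|V\xi\|_\infty\le\bar v\sqrt{2\log(2p)}.$$
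Hence one may take $M=\sqrt{\pi\log(2p)}\,\|U\|\|V\|\max\{c_2\bar v,\,c_3\bar v^2R\}$. This form includes the logistic regression and exponential mappings tested in [19].

Throughout, $\kappa:=MR^2/\epsilon\ge2$. For quasar-monotone mappings satisfying Assumption 1.1, we prove the following.

(i) A randomized Newton-type method succeeds with probability at least $1/2$ within $O(\kappa^{2/3}\log^5\kappa)$ evaluations. This bound does not count arithmetic.

(ii) A variant with polynomial arithmetic cost does so within $O(\kappa^{6/7}\log^7\kappa\,\log^4(2n))$ evaluations.

(iii) Every deterministic Newton-type method needs $\Omega(\kappa/\sqrt{\log\kappa})$ evaluations on some quadratic mapping in dimension $O(\kappa)$.

(iv) Every randomized method needs $\Omega(\kappa^{2/3}/\log^{1/3}\kappa)$ evaluations on some mapping in dimension $O(\kappa^2)$, even if it receives derivatives of all orders.

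Thus no deterministic choice of momentum, relaxation or line search improves the dimension-free exponent $1$, while randomization lowers it to exactly $2/3$.

The main new ingredient is Lemma 3.1: $O(\|B\|_{\rm g}^2/\eta^2)$ random matrices $B[\xi]$ determine a symmetric $B$ to accuracy $\eta$ in all directions at once. Uniformity is essential, because the steps of the method depend on the random data. Recovery of a vector from a *known* set of small Gaussian width is classical [12]. Here the set is unknown, and the symmetry of $B$ allows us to learn it from the same kind of data.

Section 2 describes the method, and Section 3 proves (i) and (ii). Section 4 proves (iii) and (iv), and Section 5 concludes.

## 2 Algorithm

We begin with the regularized subproblem used by both variants. For a mapping $\Phi$ and a radius $r>0$, it asks for $(d,\nu)$ such that
$$\Phi(d)+\nu d=0,\qquad\|d\|\le r,\qquad\nu\ge0,\qquad\nu(r-\|d\|)=0.\tag{2.1}$$

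**Lemma 2.1** If $\Phi$ is continuous, then (2.1) has a solution. For any solution and any $g\ne0$ with $\|g-\Phi(d)\|\le\|g\|/4$, we have $-g^\top d\ge r\|g\|/2$.

**Proof.** Let $\Pi$ be the projection onto $\mathbb B(0,r)$. By Brouwer's theorem, $d\mapsto\Pi(d-\Phi(d))$ has a fixed point, and this point solves (2.1). The condition on $g$ forces $\Phi(d)\ne0$, so $d=-r\Phi(d)/\|\Phi(d)\|$. Hence
$$-g^\top d\ge r\big(\|\Phi(d)\|-\|g-\Phi(d)\|\big)\ge r\|g\|/2.\qquad\square$$

Call $B[\xi]$ a *slice* of $B$. Call a matrix-valued mapping $\widehat B$ an *$\eta$-estimate* of $B$ if
$$\|\widehat B(s)-B[s]\|\le\eta\|s\|,\qquad\forall s\in\mathbb R^n.$$
For $a\in\mathbb B(x_0,5R/4)$ and $t>0$ with $t\|\xi\|\le R/2$, Assumption 1.1 gives
$$\Big\|\frac{J(a+t\xi)-J(a)}t-F''(a)[\xi]\Big\|\le\frac{Mt\|\xi\|^2}{2R}.\tag{2.2}$$
So a slice of $F''(a)$, or of a difference $F''(a)-F''(a')$, costs at most four evaluations at any prescribed accuracy.

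The two variants use the parameters
$$\text{I:}\quad\rho=\tfrac14R\kappa^{-1/3},\ \ \theta=\tfrac14\kappa^{-1/3};\qquad\quad\text{II:}\quad\rho=\tfrac1{16}R\kappa^{-3/7},\ \ \theta=\kappa^{-3/14},\ \ r=\tfrac1{16}R\kappa^{-1/2}.$$
Given a point $x$ and an estimate $Q$ of $F''(x)$, define the models
$$\widehat F(x+s):=F(x)+J(x)s+\tfrac12Q(s)s,\qquad\widehat J(x+s):=J(x)+Q(s).\tag{2.3}$$
Each separation step below uses one further evaluation. It either returns a point or produces a vector $v$.

**Separation step I.** Solve (2.1) with $\Phi(d)=\widehat F(x+d)$ and radius $2\rho$, and set $z=x+d$. If $\|F(z)\|\le\epsilon$, return $z$. Otherwise set $v=F(z)/\|F(z)\|$.

**Separation step II.** Set $u_0=x$ and $L=\lceil64\rho^2/r^2\rceil$. For $i=0,\dots,L-1$, solve (2.1) with $\Phi(d)=\widehat F(u_i)+\widehat J(u_i)d$ and radius $r$, and set $z_i=u_i+d$. If $\|\widehat F(z_i)\|\le\epsilon/2$, return $z_i$. Otherwise set
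$$\hat g_i=\widehat F(z_i)/\|\widehat F(z_i)\|,\qquad u_{i+1}=\Pi_{\mathbb B(x,\rho)}\big(u_i-\tfrac r8\hat g_i\big).$$
After the loop, let $\hat g$ be the mean of the $\hat g_i$, and write $g_i:=F(z_i)/\|\widehat F(z_i)\|$. Draw one index $\iota$ uniformly, evaluate $F(z_\iota)$, and set
$$v=\frac{\hat g+g_\iota-\hat g_\iota}{\|\hat g\|+r/(4\rho)}.\tag{2.4}$$

For $k\ge1$, let $k^-:=k-2^j$, where $2^j$ is the largest power of two dividing $k$.

---

**Algorithm 1** The randomized Newton-type (RN) method

**Step 0.** Choose variant I or II. Let $\ell$ be the least positive integer with $2^\ell\ge16\ell R^2/\rho^2$. Set $T=2^\ell$, $\alpha=\rho/(4\ell)$, $\eta=\theta M/(\ell+1)$ and $k=0$.

**Step 1.** If $\sum_{i=1}^k\|x_i-x_{i^-}\|^2>2\ell T\rho^2$, stop with failure. Let $a_k$ be the projection of $x_k$ onto $\mathbb B(x_0,R+\rho)$.

**Step 2.** Write $B_0=F''(x_0)$ and $\gamma_0=M$. For $k\ge1$, write $B_k=F''(a_k)-F''(a_{k^-})$ and $\gamma_k=M\|a_k-a_{k^-}\|/R$. If $\gamma_k\le\eta$, set $\widehat B_k=0$. Otherwise compute an $\eta$-estimate $\widehat B_k$ of $B_k$ from fresh random slices, with failure probability at most $1/(8T)$, using Lemma 3.1 in variant I and Lemma 3.2 in variant II. Set $Q_0=\widehat B_0$, or $Q_k=Q_{k^-}+\widehat B_k$ if $k\ge1$.

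**Step 3.** If $a_k\ne x_k$, set $v_k=(x_k-x_0)/\|x_k-x_0\|$. Otherwise perform the separation step with $x=x_k$ and $Q=Q_k$. Stop if it returns a point, and set $v_k=v$ if it does not.

**Step 4.** Set $k:=k+1$. If $k=T$, stop with failure. Otherwise go to Step 1 with
$$x_k=x_0-\alpha\sum_{j=1}^{\ell}\ \sum_{i=2^j\lfloor k/2^j\rfloor}^{k-1}v_i.\tag{2.5}$$

---

**Remark 2.1** (i) Formula (2.5) adds $\ell$ momentum terms, of which the $j$th is reset every $2^j$ iterations. It keeps the displacements small on every time scale, which makes Step 2 cheap. Estimating differences between nested reference points follows the idea of nested variance reduction [21].

(ii) For affine $\Phi(d)=g+Ad$, problem (2.1) is tractable even if $A$ is indefinite. The rational function $d(\nu)=-(A+\nu I)^{-1}g$, extended across its removable singularities, tends to zero as $\nu\to\infty$. Either $\|d(\nu)\|=r$ for some $\nu>0$, or $\|d(\nu)\|<r$ on $(0,\infty)$ and the limit $d(0)$ solves (2.1). Finding $\nu$ is a univariate polynomial root problem, hence an eigenvalue problem.

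(iii) Lemma 2.1 also yields the known deterministic bound $O(\kappa)$. Note that $\|F''\|\le3M$ on $\mathbb B(x_0,2R)$. At $u\in\mathbb B(x_0,R)$, solve (2.1) for $\Phi(d)=F(u)+J(u)d$ with radius $r_0=R/\sqrt{6\kappa}$, and put $g=F(u+d)$. Then $\|g-\Phi(d)\|\le\epsilon/4$. If $\|g\|>\epsilon$, projecting $u-r_0g/(2\|g\|)$ onto $\mathbb B(x_0,R)$ reduces the squared distance to any solution in that ball by at least $r_0^2/4$. Starting from $x_0$, this happens at most $24\kappa$ times.

## 3 Convergence Result

In this section we construct the estimates needed in Step 2 and then analyze the RN method. The letter $C$ denotes absolute constants. We fix $x^*\in\Omega$ with $\|x_0-x^*\|\le R$ and use (1.2) only at this point, so the upper bounds also hold under the Minty condition.

### 3.1. Recovery from Random Slices

For a bounded set $S\subset\mathbb R^n$, let $\omega(S):=\mathbb E\sup_{y\in S}|\xi^\top y|$. We use four standard facts. The first is the matrix deviation inequality [10], combined with $\sup_{y\in S}\|y\|\le\sqrt{\pi/2}\,\omega(S)$. The others are in [9, Chapter 3].

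- **(P1)** Let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, and let $0<\beta\le1/2$. With probability at least $1-\beta/3$,
$$\sup_{y\in S}\big|\|Ay\|-\|y\|\big|\le C\omega(S)\sqrt{\log(1/\beta)/m}.$$
- **(P2)** (Sudakov) A $\delta$-separated subset of $S$ has at most $\exp(C\omega(S)^2/\delta^2)$ points.
- **(P3)** (Dual Sudakov) For a seminorm $h$, the Euclidean unit ball can be covered by $\exp(C(\mathbb Eh(\xi))^2/\delta^2)$ sets of $h$-diameter at most $\delta$.
- **(P4)** If $S$ is finite, then $\omega(S)\le\sqrt{2\log(2|S|)}\,\max_{y\in S}\|y\|$.

Throughout this subsection, $B$ is a symmetric bilinear mapping with $\|B\|_{\rm g}\le\gamma$. The numbers $\gamma$, $\eta\in(0,\gamma)$ and $\beta\in(0,1/2]$ are known. Define
$$h(y):=\|B[y]\|,\qquad W:=\{B[s]^\top u:\ \|s\|\le1,\ \|u\|\le1\},\qquad K:=\operatorname{conv}W.$$
Then $0\in W=-W\subset\mathbb B(0,\gamma)$. Symmetry of $B$ gives
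$$y^\top B[s]^\top u=u^\top B[y]s.\tag{3.1}$$
Hence $h$ is the support function of $K$, and $\omega(K)=\mathbb Eh(\xi)\le\gamma$.

A *batch* of size $m$ and tolerance $\delta$ consists of independent vectors $\xi_1,\dots,\xi_m\sim N(0,I_n)$ and matrices $Y_j$ with $\|Y_j-B[\xi_j]\|\le\delta$. Let $A$ have rows $\xi_j^\top/\sqrt m$, and define the computable quantities
$$b(s,u):=m^{-1/2}\big(u^\top Y_js\big)_{j=1}^m,\qquad\hat h(s):=\max_{\|u\|\le1}\|b(s,u)\|=m^{-1/2}\big\|[Y_1s,\dots,Y_ms]\big\|.$$
By (3.1),
$$\|b(s,u)-AB[s]^\top u\|\le\delta\qquad\text{for }\|s\|,\|u\|\le1.\tag{3.2}$$
Now apply (P1) to $W$ and use $h(s)=\max_{\|u\|\le1}\|B[s]^\top u\|$. If $m\ge C(\gamma/\delta)^2\log(1/\beta)$, then with probability at least $1-\beta/3$,
$$|\hat h(s)-h(s)|\le2\delta\|s\|,\qquad\forall s\in\mathbb R^n.\tag{3.3}$$
Both lemmas below use such a first batch and an independent second batch, whose data carry primes.

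**Lemma 3.1** From $O((\gamma/\eta)^2\log(1/\beta))$ random slices of tolerance $\eta/23$, one can construct a bilinear mapping $\widehat B$ such that $\|\widehat B-B\|\le\eta$ with probability at least $1-\beta$.

**Proof.** Let $\delta=\eta/23$, and suppose that the first batch satisfies (3.3). We divide the proof into two parts.

(i) We construct a known set of small width close to $W$. Let $\widehat K$ be the compact convex set with support function $\hat h$. By (3.3), the Hausdorff distance between $K$ and $\widehat K$ is at most $2\delta$. Choose a maximal $5\delta$-separated subset $\mathcal N$ of $\widehat K$, using the first batch only. Every point of $W$ is within $7\delta$ of $\mathcal N$.

Write each $y\in\mathcal N$ as $y=k(y)+e(y)$ with $k(y)\in K$ and $\|e(y)\|\le2\delta$. The points $k(y)$ are $\delta$-separated, so (P2) gives $\log|\mathcal N|\le C\gamma^2/\delta^2$. Applying (P4) to the vectors $e(y)$, we obtain
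$$\omega(\mathcal N)\le\omega(K)+2\delta\sqrt{2\log(2|\mathcal N|)}\le C\gamma.$$

(ii) We decode against this set. The set $W-\mathcal N$ has width at most $C\gamma$ and is independent of the second batch. Take that batch of size $\lceil C(\gamma/\delta)^2\log(1/\beta)\rceil$ and tolerance $\delta$. By (P1), with conditional probability at least $1-\beta/3$,
$$\big|\|A'(w-y)\|-\|w-y\|\big|\le\delta,\qquad\forall w\in W,\ y\in\mathcal N.$$
Together with (3.2), this gives, for all $\|s\|,\|u\|\le1$ and $y\in\mathcal N$,
$$\Big|\|b'(s,u)-A'y\|-\|B[s]^\top u-y\|\Big|\le2\delta.$$
Call $y\in\mathcal N$ a *match* for $(s,u)$ if $\|b'(s,u)-A'y\|\le9\delta$. Every pair $(s,u)$ has a match, and every match is within $11\delta$ of $B[s]^\top u$.

Choose a bilinear $\widehat B$ such that $\|\widehat B[s]^\top u-y\|\le12\delta$ for all pairs $(s,u)$ and all their matches $y$. This condition involves only the data, and every bilinear mapping within $\delta$ of $B$ satisfies it. Any such choice gives $\|\widehat B-B\|\le23\delta=\eta$.

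Outside the good events, set $\widehat B=0$ if no choice exists. All selections can be made measurable by running through countable dense sets. $\square$

This construction involves an exhaustive search. The next lemma avoids the search at the price of more slices. It replaces $s$ by a vector that has almost the same slice but lies in a set of small width. The covering argument is borrowed from dimension estimates for attractors [8].

**Lemma 3.2** From $O((\gamma/\eta)^4\log^4(2n)\log(1/\beta))$ random slices of suitable prescribed tolerance, one can construct a mapping $\widehat B$ that is an $\eta$-estimate of $B$ with probability at least $1-\beta$. Each value $\widehat B(s)$ is computable with a number of operations polynomial in $n$, $\gamma/\eta$ and $\log(1/\beta)$.

**Proof.** By scaling, let $\gamma=1$. We define $\widehat B(s)$ for unit vectors $s$ and extend it by positive homogeneity. Let $q$ be the least even integer with $q\ge1+\log_2n$, and set $\lambda=\eta/(8q)$ and $\delta=\lambda/(8\sqrt q)$.

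Suppose that the first batch satisfies (3.3). Define $h_q$ like $\hat h$, with the Schatten $q$-norm in place of the spectral norm. Since $n^{1/q}\le2$,
$$h(y)-2\delta\|y\|\le h_q(y)\le2h(y)+4\delta\|y\|.\tag{3.4}$$
Put $\phi:=h_q^2/(2\lambda^2)$ and
$$P(s):=\arg\min_p\big\{\tfrac12\|p\|^2+\phi(s-p)\big\}.$$
Comparison with $p=s$ gives $\|P(s)\|\le\|s\|$ and $h_q(s-P(s))\le\lambda\|s\|$. Hence $h(s-P(s))\le\lambda+4\delta\le2\lambda$ on the unit ball. The $q$-fold iterate $P^q$ therefore satisfies
$$h(s-P^q(s))\le2q\lambda=\eta/4\qquad\text{for }\|s\|\le1.\tag{3.5}$$

(i) We bound the width of $S:=P^q(\mathbb B(0,1))$. The uniform smoothness of Schatten norms [4] gives
$$\phi(y+d)\le\phi(y)+\nabla\phi(y)^\top d+\frac q{2\lambda^2}h_q(d)^2.$$
For two points $s,\tilde s$, let $y=s-P(s)$, $\tilde y=\tilde s-P(\tilde s)$ and $\Delta=P(s)-P(\tilde s)$. Optimality gives $\Delta=\nabla\phi(y)-\nabla\phi(\tilde y)$.

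Bound $\phi(\tilde y+d)$ and $\phi(y-d)$ from above by the last display. Bound them from below by convexity at $y$ and at $\tilde y$, respectively. Adding the two inequalities yields
$$\Delta^\top(y-\tilde y)\ge2\Delta^\top d-q\lambda^{-2}h_q(d)^2.$$
Take $d=(s-\tilde s)/2$ and use $y-\tilde y=s-\tilde s-\Delta$. With (3.4), we find
$$\|P(s)-P(\tilde s)\|\le\frac{\sqrt q}{2\lambda}h_q(s-\tilde s)\le\frac{\sqrt q}\lambda h(s-\tilde s)+\frac14\|s-\tilde s\|.\tag{3.6}$$

By (P3), a set of Euclidean diameter at most $D$ splits into $\exp(Cq/\lambda^2)$ pieces of $h$-diameter at most $\lambda D/(4\sqrt q)$. By (3.6), the image of each piece under $P$ has diameter at most $D/2$. After $q$ repetitions, $S$ is covered by $\exp(Cq^2/\lambda^2)$ sets of diameter at most $2^{1-q}\le1/n$. Since $S\subset\mathbb B(0,1)$, (P4) gives
$$\omega(S)\le Cq/\lambda+\mathbb E\|\xi\|/n\le Cq^2/\eta.$$

(ii) We define the estimate. Let $\zeta=\eta/20$, and take a second batch of tolerance $\zeta$ and size $m'=\lceil Cq^4\eta^{-4}\log(1/\beta)\rceil$. By (P1), with conditional probability at least $1-\beta/3$, we have $|\|A'y\|-\|y\||\le\zeta$ on $S+W\subset\mathbb B(0,2)$. By polarization, for $p\in S$ and $w\in W$,
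$$|(A'p)^\top A'w-p^\top w|\le\tfrac52\zeta,\qquad\|A'p\|\le2.$$
Set
$$\widehat B(s):=\frac1{m'}\sum_{j=1}^{m'}(p^\top\xi_j')\,Y_j',\qquad p=P^q(s).$$
For unit vectors $y,u$, we have $u^\top\widehat B(s)y=(A'p)^\top b'(y,u)$ and $u^\top B[p]y=p^\top B[y]^\top u$. Hence (3.2) gives $\|\widehat B(s)-B[p]\|\le\frac92\zeta\le\eta/4$. With (3.5), we obtain $\|\widehat B(s)-B[s]\|\le\eta/2$.

(iii) We account for computing $P$. By Markov's inequality, the mean of the $\|\xi_j'\|^2$ is at most $3n/\beta$ with probability at least $1-\beta/3$. In that case, the formula for $\widehat B(s)$ is $6n/\beta$-Lipschitz in $p$. The proximal mapping $P$ is nonexpansive. So computing each of its $q$ applications to accuracy $\eta\beta/(12nq)$ adds at most $\eta/2$ to the error.

Each application is a smooth, strongly convex problem, with condition number $O(q/\lambda^2)$ by (3.4). A fixed polynomial number of gradient steps therefore suffices. $\square$

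### 3.2. Global Convergence

**Lemma 3.3** Suppose that Assumption 1.1 holds and that $\widehat B_0,\dots,\widehat B_k$ are $\eta$-estimates. Then Step 3 either returns an $\epsilon$-approximate solution or produces $v_k$ with
$$\|v_k\|\le1,\qquad\mathbb E_\iota\,v_k^\top(x_k-x^*)\ge\rho.\tag{3.7}$$
Here $\mathbb E_\iota$ averages only over the index in (2.4), if one is drawn.

**Proof.** If $a_k\ne x_k$, then $v_k^\top(x_k-x^*)\ge\|x_k-x_0\|-R\ge\rho$.

Now let $x=x_k=a_k$. The chain $k,k^-,(k^-)^-,\dots,0$ has at most $\ell+1$ members, and the corresponding $B_i$ sum to $F''(x)$. Hence $Q_k$ is a $\theta M$-estimate of $F''(x)$.

Both variants satisfy $\rho\le\theta R$ and $\mathbb B(x,2\rho)\subset\mathbb B(x_0,2R)$. On $\mathbb B(x,2\rho)$, Taylor's formula gives
$$\|\widehat F-F\|\le2\theta M\rho^2+\frac{4M\rho^3}{3R}\le4\theta M\rho^2,\qquad\|\widehat J-J\|\le2\theta M\rho+\frac{2M\rho^2}R\le4\theta M\rho.\tag{3.8}$$

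(i) In variant I, $4\theta M\rho^2=\epsilon/16$ and $\widehat F$ is quadratic. If $\|F(z)\|>\epsilon$, Lemma 2.1 with $g=F(z)$ gives $v^\top(x-z)\ge\rho$. Since $v^\top(z-x^*)\ge0$ by (1.2), we obtain (3.7).

(ii) In variant II, we have $r\le\rho$ and
$$4\theta M\rho^2=\frac{\epsilon r}{64\rho},\qquad4\theta M\rho\le4Mr,\qquad Mr^2=\frac\epsilon{256}.$$
All points $u_i,z_i$ lie in $\mathbb B(x,2\rho)$. A returned point thus has residual at most $\epsilon/2+\epsilon/64$.

Suppose that no point is returned. By (3.8) and $\|F''\|\le3M$,
$$\|\widehat F(z_i)-\widehat F(u_i)-\widehat J(u_i)(z_i-u_i)\|\le\frac\epsilon{32}+4Mr^2+\frac32Mr^2\le\frac\epsilon8\le\frac{\|\widehat F(z_i)\|}4.$$
Lemma 2.1 gives $\hat g_i^\top(u_i-z_i)\ge r/2$.

Telescoping $\|u_i-w\|^2$, as in online gradient descent [22], shows that for every $w\in\mathbb B(x,\rho)$,
$$\frac1L\sum_i\hat g_i^\top(u_i-w)\le\frac{4\rho^2}{Lr}+\frac r{16}\le\frac r8.$$
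Maximizing over $w$ and combining the two estimates, we get
$$\frac1L\sum_i\hat g_i^\top(x-z_i)\ge\rho\|\hat g\|+\frac{3r}8.$$
By (3.8), $\|g_i-\hat g_i\|\le r/(32\rho)$, so $\|v\|\le1$. The numerator of (2.4) has expectation $\bar g:=\frac1L\sum_ig_i$. Using (1.2) at each $z_i$ and $\|x-z_i\|\le2\rho$, we conclude that
$$\bar g^\top(x-x^*)\ge\frac1L\sum_ig_i^\top(x-z_i)\ge\rho\|\hat g\|+\frac{3r}8-\frac r{16}\ge\rho\Big(\|\hat g\|+\frac r{4\rho}\Big).$$
This proves (3.7). $\square$

**Theorem 3.1** Let $F$ be quasar-monotone and satisfy Assumption 1.1. Each variant of the RN method returns an $\epsilon$-approximate solution with probability at least $1/2$.

**Proof.** Let $\tau$ be the first index $k<T$ at which Step 1 reports failure, $\widehat B_k$ is not an $\eta$-estimate, or Step 3 returns a point. Put $\tau=T$ if there is no such index.

For the analysis, set $v_k=0$ for $k\ge\tau$ and define all $x_k$ by (2.5). This does not change the iterates with $k\le\tau$. The event $\{k<\tau\}$ is decided before the index $\iota$ of iteration $k$ is drawn. Lemma 3.3 therefore gives
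$$\mathbb E\sum_{k<T}v_k^\top(x_k-x^*)\ge\rho\,\mathbb E\tau.\tag{3.9}$$

For a dyadic interval $I=\{i2^j,\dots,(i+1)2^j-1\}\subset\{0,\dots,T-1\}$, put $V_I=\sum_{k\in I}v_k$. Let $V=\sum_{k<T}v_k$ and $Z=\sum_{2\le|I|\le T/2}\|V_I\|^2$. We have the identity
$$2\sum_{i,k\in I,\ i<k}v_i^\top v_k=\|V_I\|^2-\sum_{k\in I}\|v_k\|^2.$$
Applying it on each of the $\ell$ levels of (2.5) yields
$$\sum_{k<T}v_k^\top(x_k-x^*)\le R\|V\|-\frac\alpha2\|V\|^2-\frac\alpha2Z+\frac{\alpha\ell T}2\le\frac{R^2}{2\alpha}+\frac{\rho T}8-\frac\alpha2Z\le\frac{\rho T}4-\frac\alpha2Z.$$
Comparison with (3.9) gives $\mathbb E\tau\le T/4$ and $\mathbb EZ\le2\ell T$. In particular, $\mathbb P(\tau=T)\le1/4$.

If $k-k^-=2^j$, then (2.5) gives $x_k-x_{k^-}=-\alpha(\ell-j)V_I$ with $I=\{k^-,\dots,k-1\}$. These intervals are dyadic, distinct and of length at most $T/2$. Hence
$$\mathbb E\sum_{k=1}^{T-1}\|x_k-x_{k^-}\|^2\le\frac{\rho^2}{16}(\mathbb EZ+T)\le\frac3{16}\ell T\rho^2.$$
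By Markov's inequality, Step 1 reports failure at index $\tau$ with probability at most $3/32$.

Finally, $\|B_k\|_{\rm g}\le\gamma_k$, and $B_k$ is determined before its slices are drawn. So some estimate is inaccurate with probability at most $T/(8T)=1/8$.

In all remaining cases, Step 3 returns an $\epsilon$-approximate solution. Their probability is at least $1-\frac14-\frac3{32}-\frac18>\frac12$. $\square$

### 3.3. Evaluation-Complexity Analysis

**Theorem 3.2** Under the assumptions of Theorem 3.1, the following bounds hold on every run, with absolute constants.

(i) Variant I uses $O(\kappa^{2/3}\log^5\kappa)$ evaluations.

(ii) Variant II uses $O(\kappa^{6/7}\log^7\kappa\,\log^4(2n))$ evaluations. Its number of arithmetic operations and dense eigenvalue computations is polynomial in $n$ and $\kappa$.

**Proof.** Minimality of $\ell$ gives $T\le32\ell R^2/\rho^2$ and $\ell=O(\log\kappa)$. Step 3 uses at most $2T$ evaluations in total.

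Projections are nonexpansive, so the test in Step 1 ensures that, over all executions of Step 2,
$$\sum_k\gamma_k^2\le M^2+\frac{M^2}{R^2}\,2\ell T\rho^2\le65\ell^2M^2.$$
Also $\gamma_k\le3M$ and $\eta=\theta M/(\ell+1)$. Therefore
$$\sum_k(\gamma_k/\eta)^2=O(\ell^4\theta^{-2}),\qquad\sum_k(\gamma_k/\eta)^4=O(\ell^6\theta^{-4}).$$
By (2.2) and Lemmas 3.1 and 3.2 with $\beta=1/(8T)$, Step 2 uses $O(\ell^5\theta^{-2})$ evaluations in variant I and $O(\ell^7\theta^{-4}\log^4(2n))$ in variant II. Substituting $\rho$ and $\theta$ proves the evaluation bounds.

Variant II performs at most $TL=O(\kappa\log\kappa)$ inner steps. Each needs $O(\ell)$ values of the estimates of Lemma 3.2 and one affine problem (2.1). The arithmetic bound follows from Lemma 3.2 and Remark 2.1(ii). $\square$

The output can be checked with one evaluation. Hence $\lceil\log_2(1/\beta)\rceil$ independent runs raise the success probability to $1-\beta$.

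## 4 Lower Complexity Bounds

We now show that randomization is necessary and that the exponent $2/3$ cannot be improved. We take $x_0=0$. The examples satisfy (1.2) at every solution.

### 4.1. Deterministic Newton-Type Methods

We use a resisting oracle in the sense of [13]. The difficulty is that the Jacobian of a quadratic chain exposes its whole linear part at once. We therefore make that part essentially independent of the hidden basis, and place each newly probed direction at the far end of the chain.

**Theorem 4.1** Let the integer $N\ge1$ satisfy $20(4N+3)\sqrt{\log(16N+12)}\le\kappa$, and let $n\ge8N+6$. For every deterministic Newton-type method, there is a quadratic quasar-monotone mapping on $\mathbb R^n$ satisfying Assumption 1.1 such that $\|F\|>\epsilon$ at the first $N$ evaluation points.

**Proof.** Let $d=4N+2$. Padding with zero components allows us to assume $n=2d+2$.

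(i) We define the mapping. Write $x=(a,b,t_{d+1},y_0)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R$. For an orthonormal basis $f_1,\dots,f_d$ of $\mathbb R^d$, put $t_i=f_i^\top a$ and $y_i=f_i^\top b$, and set $t_0:=1$. Then $t_1,\dots,t_{d+1},y_0,\dots,y_d$ are orthonormal coordinates, with unit vectors $e_{t_i},e_{y_i}$. Define
$$H(x):=\sum_{i=0}^dt_i\big[(t_{i+1}-1)e_{y_i}-y_ie_{t_{i+1}}\big].$$
By induction on $i$, the only zero $x^*$ has all $t_i=1$ and all $y_i=0$. Moreover, $H(x)^\top(x-x^*)=0$ for all $x$, so $H$ is quasar-monotone.

If some $t_i$ vanishes, take the first $j$ with $t_{j+1}<1/2$. Then $t_j\ge1/2$, and so
$$\|H(x)\|\ge|t_j(t_{j+1}-1)|>1/4.\tag{4.1}$$

In these coordinates, $H''[\xi]$ has at most two nonzero entries per row and three per column. Each is a coordinate of $\xi$ up to sign. Hence $\|H''[\xi]\|\le\sqrt6\|\xi\|_\infty$ and $\|H''\|_{\rm g}\le5\sqrt{\log(2n)}$. By the condition on $N$, the mapping $F(x)=4\epsilon H(\sqrt{d+1}\,x/R)$ satisfies Assumption 1.1.

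It remains to choose the basis so that some $t_i$ vanishes at each of the first $N$ queries to $H$.

(ii) We choose the basis adaptively. Split the mapping as
$$H(x)=(0,-a,0,0)+\big[(t_1-1)e_{y_0}-y_0e_{t_1}\big]+\sum_{i=1}^dH_i(x),\qquad H_i:=t_it_{i+1}e_{y_i}-t_iy_ie_{t_{i+1}}.$$
The first term does not depend on the basis, and the second involves only $f_1$. The term $H_i$ involves only $f_i$ and $f_{i+1}$, or only $f_d$ when $i=d$. It vanishes together with its Jacobian wherever $t_i=t_{i+1}=y_i=0$.

We maintain indices $p<p'$ with two properties:

- The vectors $f_i$ with $i\le p$ or $i\ge p'$ are fixed.
- The components $a,b$ of all past queries lie in $\operatorname{span}\{f_i:\ i<p\text{ or }i>p'\}$.

Initially $p=1$ and $p'=d$, with $f_1,f_d$ any orthonormal pair.

When a new query arrives, let $\mathcal U$ be the orthogonal complement of the fixed vectors. Choose orthonormal $f_{p'-1},f_{p'-2}\in\mathcal U$ whose span contains the projections of $a$ and $b$ onto $\mathcal U$. Choose two further orthonormal vectors $f_{p'-3},f_{p+1}\in\mathcal U$ orthogonal to these, and replace $(p,p')$ by $(p+1,p'-3)$. Both properties persist.

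For every completion of the basis, the query now has $t_i=y_i=0$ for $p\le i\le p'$. Thus the terms $H_i$ with $p\le i<p'$ contribute neither to the value nor to the Jacobian. All other terms involve only fixed vectors, so the answer is already determined.

Each query uses four of the $d-2=4N$ initially free dimensions. After $N$ queries the basis is complete, and every query has a vanishing coordinate $t_i$. By (4.1), all $N$ residuals of $F$ exceed $\epsilon$. $\square$

### 4.2. Randomized Methods of Any Order

The last result adapts the randomly rotated chain of Carmon et al. [5] to condition (1.2).

**Theorem 4.2** There is an absolute constant $c>0$ with the following property. Let the integer $N\ge1$ satisfy $N^{3/2}\sqrt{\log(2N)}\le c\kappa$, and let $n\ge577N^3$. Consider any randomized method that receives all derivatives of $F$ at each query. Then there is a quasar-monotone $C^\infty$ mapping on $\mathbb R^n$ satisfying Assumption 1.1 such that, with probability at least $3/4$, $\|F\|>\epsilon$ at the first $N$ queries.

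**Proof.** (i) We define the mapping. Fix smooth bounded functions $\psi,\varphi:\mathbb R\to\mathbb R$ with bounded derivatives such that:

- $\psi\ge0$, $\psi=0$ on $(-\infty,1/4]$, and $\psi=1$ on $[1/2,\infty)$;
- $\varphi=-1$ on $(-\infty,1/2]$, and $(t-1)\varphi(t)>0$ for $t\ne1$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ exactly on $\mathbb B(0,2\sqrt N)$, and zero outside $\mathbb B(0,3\sqrt N)$. For orthonormal $u_1,\dots,u_N$, put $t_i=u_i^\top x$, $t_0:=1$, $x^*=\sum_iu_i$, and
$$H_k(x):=\chi(x)\sum_{i=1}^k\psi(t_{i-1})\varphi(t_i)u_i+(1-\chi(x))x,\qquad H:=H_N.$$
Wherever $\chi<1$, we have $\|x\|>2\|x^*\|$, and so
$$H(x)^\top(x-x^*)\ge(1-\chi(x))\|x\|^2/2>0.\tag{4.2}$$
Hence the zeros of $H$ are the points $\bar x\in\mathbb B(0,2\sqrt N)$ with all $t_i=1$. For each of them, both terms of $H(x)$ have nonnegative inner product with $x-\bar x$. Thus $H$ is quasar-monotone.

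If $\chi(x)<1/2$, then (4.2) gives $\|H(x)\|\ge\|x\|/6\ge1/3$. If $\chi(x)\ge1/2$ and $t_N\le1/2$, the first $i$ with $t_i\le1/2$ satisfies $u_i^\top H(x)\le-\chi+(1-\chi)/2\le-1/4$. Therefore
$$\|H(x)\|\ge1/4\qquad\text{whenever }\|x\|>3\sqrt N\text{ or }t_N\le1/2.\tag{4.3}$$

We have $H''(0)=0$. For $x,y\in\mathbb B(0,2\sqrt N)$, the matrix $(H''(x)-H''(y))[\xi]$ is bidiagonal in an orthonormal basis extending the $u_i$. Its entries are at most $C\|x-y\|\max_i|u_i^\top\xi|$ in modulus. Thus
$$\|H''(x)-H''(y)\|_{\rm g}\le C\sqrt{\log(2N)}\,\|x-y\|.$$
For small enough $c$, the mapping $F(x)=5\epsilon H(\sqrt N\,x/R)$ satisfies Assumption 1.1.

(ii) We choose the frame $u_1,\dots,u_N$ uniformly at random. Fix the random seed of the method, and simulate a run in which the $k$th query $x^k$ is answered with the derivatives of $H_k$. Then $x^k$ depends only on $u_1,\dots,u_{k-1}$.

Given these vectors, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Chebyshev's inequality yields
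$$\mathbb P\big(\|x^k\|\le3\sqrt N,\ |u_j^\top x^k|\ge1/4\big)\le\frac{144N}{n-N}.$$
With probability at least $1-144N^3/(n-N)\ge3/4$, none of these events occurs for $1\le k\le j\le N$.

In that case $H=H_k$ near $x^k$ for every $k$. The simulated run is then the true run, and (4.3) applies to all its queries. Averaging over the seed and then fixing a suitable frame completes the proof. $\square$

## 5 Conclusions

For quasar-monotone equations satisfying Assumption 1.1, we have determined the dimension-free evaluation complexity of Newton-type methods up to logarithmic factors. It is $MR^2/\epsilon$ for deterministic methods and $(MR^2/\epsilon)^{2/3}$ for randomized methods, and higher derivatives do not improve the latter. A polynomial gap remains under polynomial arithmetic cost, where we obtain the exponent $6/7$ with a polylogarithmic dependence on the dimension.

These are worst-case results in exact arithmetic. The logarithmic factors are large, and we make no claim about practical speed. It remains open whether the exponent $2/3$ is attainable with polynomial arithmetic cost, and whether randomization still helps when Assumption 1.1 is imposed only in the spectral norm.
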